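# Incompatible independence tests in local discovery: one target is easy, two are undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract:** Local discovery algorithms test conditional independence (CI) around a few target variables, and a recently proposed reliability assumption distrusts a test result that is incompatible with cheaper ones. We ask how many targets can be involved before incompatibility becomes impossible to recognize. First, for one target, we give a complete polynomial-time criterion, also for strictly positive distributions. Second, we reduce every CI implication problem to one with two targets and at most two conditioning variables. Third, with at most one conditioning variable, we prove decidability for two targets and undecidability for three. Thus compatibility with at most $t$ targets and $k$ conditioning variables is undecidable exactly when $t\ge2$, $k\ge1$ and $t+k\ge4$.

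**Keywords:** Bayesian network; local discovery; conditional independence; implication problem; undecidability

**Mathematics Subject Classification:** 68T37, 03D35, 62H22

## 1. Introduction

Local discovery in a Bayesian network seeks the parents and children, or the Markov boundary, of a target $T$. Its CI tests have a special form: one of the two tested variables is $T$.

With limited data, the test results can contradict one another. Bromberg and Margaritis [2] used such contradictions to correct errors. Rong and Liu [1] built them into their assumption $\mathscr A_2$, which trusts every finding of dependence and distrusts a finding of independence that is *incompatible* with findings having fewer degrees of freedom. Their Theorem 5 identifies one pattern of incompatibility, which justifies the remedying procedure of their algorithm `ICPC`. We ask whether all patterns can be detected.

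For unrestricted tests, this is the CI implication problem. It has no finite axiomatization in the sense of Studený [3], although the marginal and saturated fragments do [4]. Li [5] and Kühne and Yashfe [6] proved it undecidable, and Li [7] showed that the statements of two Bayesian networks already suffice. With prescribed alphabet sizes it is decidable [8], but co-NEXPTIME-hard [9]. None of these hardness theorems bounds the number of targets. We determine the exact boundary of decidability in terms of that number and the size of the conditioning sets.

Section 2 states three problems, Sections 3–5 solve them, and Section 6 discusses the results. The proofs are in Appendix A.

## 2. Motivation

All random variables take finitely many values. Their alphabets are not prescribed unless we say so. We write $\perp$ for conditional independence.

**Definition 1.** A *verdict* is a statement $X\perp Y\mid \boldsymbol Z$ or its negation, where $X,Y$ are distinct variables outside the set $\boldsymbol Z$. Its *order* is $|\boldsymbol Z|$. A finite list of verdicts *has $t$ targets* if there are $t$ variables such that every verdict has $X$ or $Y$ among them. The list is *compatible* if some distribution satisfies it, and *positively compatible* if some strictly positive distribution does.

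Thus a set of independencies implies another exactly when adding the negation of the latter makes it incompatible.

**Problem $\mathscr P_1$** is to detect every incompatibility for one target.

**Example 1.** The verdicts
$$T\perp X_1\mid X_2,\qquad T\perp X_2\mid X_3,\qquad T\perp X_3\mid X_1,\qquad T\not\perp X_2\mid X_1$$
are incompatible by a rule of Studený [3]. Their conditioning sets are not nested, so Theorem 5 of [1] does not apply.

**Problem $\mathscr P_2$** is to do the same for two targets. This case arises as soon as the AND or OR rule used in [1] consults the tests around a candidate neighbor $U$ of $T$.

**Problem $\mathscr P_3$** is to determine how much a limit on the order helps. The experiments of [1], for instance, impose $k_{\max}=3$.

## 3. One target

This section solves $\mathscr P_1$. Let $\Sigma$ be a list with target $T$.

**Algorithm 1.**

1. Take as vertices the sets $\boldsymbol Z$ and $\boldsymbol Z\cup\{X\}$, for all verdicts on $T$ and $X$ given $\boldsymbol Z$.
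2. Draw $S\to S'$ whenever $S\subseteq S'$. Draw $\boldsymbol Z\cup\{X\}\to\boldsymbol Z$ for each verdict $T\perp X\mid\boldsymbol Z$.
3. (*Positive version only.*) Call the intersection of the sets in a strongly connected component its *core*. Draw arcs from the members of each component to every vertex containing its core. Repeat until nothing changes.
4. Reject if some verdict $T\not\perp X\mid\boldsymbol Z$ has $\boldsymbol Z$ and $\boldsymbol Z\cup\{X\}$ in the same strongly connected component. Otherwise accept.

**Theorem 1.** *Algorithm 1 runs in polynomial time. Without Step 3, it accepts exactly the compatible lists. With Step 3, it accepts exactly the positively compatible lists.*

Example 1 and Theorem 5 of [1] both describe cycles in this graph. The version without Step 3 is the probabilistic counterpart of the graph criterion of Sagiv and Walecka [10] for embedded multivalued dependencies with one fixed side. Our witness distributions use the secret sharing idea of [11].

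## 4. Two targets

This section solves $\mathscr P_2$. A second target restores the full difficulty of the implication problem.

**Theorem 2.** *Let $\Sigma$ be any finite list of CI statements and negations, each between two nonempty sets of variables given a third, the three sets being disjoint. In polynomial time one can construct a list $\Sigma'$ with two targets and order at most two that is compatible if and only if $\Sigma$ is. The two lists have equally many dependence statements.*

**Corollary 1.** *For lists with two targets, order at most two and one dependence verdict, compatibility is undecidable. If upper bounds on the alphabet sizes are given in binary, it is NEXPTIME-hard.*

The obstacle is that no verdict can assert independence between two non-targets. We therefore encode the original variables as partitions of the values of $T$. The second target holds encrypted copies of these partitions, and conditioning on a key selects which partition is tested. Li [7] also imposes constraints on sufficient statistics in place of the original variables, by a different construction.

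Compatible lists can be enumerated by trying all alphabet sizes [8]. Hence no recursively enumerable system of sound rules detects every incompatibility between two targets.

## 5. Tests of order one

This section solves $\mathscr P_3$. At order one, the threshold moves from two targets to three.

**Theorem 3.** *For lists with two targets and order at most one, compatibility and positive compatibility are decidable.*

**Theorem 4.** *From a Turing machine one can compute a list with three targets, order at most one and one dependence verdict, such that:*

- *if the machine accepts the blank input, the list is incompatible;*
- *if it halts and rejects, the list is positively compatible.*

*Hence both kinds of compatibility are undecidable for such lists.*

Both proofs use conditional expectations. Let $L(X)$ be the Euclidean space of mean-zero functions of $X$. Define $E_{XY}:L(Y)\to L(X)$ by $f\mapsto\mathrm E[f\mid X]$. Then $E_{YX}=E_{XY}^*$, and
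$$X\perp Y\iff E_{XY}=0,\qquad X\perp Y\mid Z\ \Longrightarrow\ E_{XY}=E_{XZ}E_{ZY}.\tag{5.1}$$

Two targets are joined by a single operator, and one of its singular pairs suffices to build a witness. Three targets are joined by three operators, whose products can store a tape. The simulation of machines by word equations goes back to Post [12], and Gurevich and Lewis [13] used words equal to zero to study database dependencies. The main task here is to carry out the whole simulation around three fixed variables.

## 6. Conclusions and Discussion

A list of order zero is positively compatible unless it contains a verdict and its negation (Lemma 2 with scalars). Together with Theorems 1–4, this gives the full classification.

**Corollary 2.** *Compatibility of lists with at most $t$ targets and order at most $k$ is undecidable if and only if $t\ge2$, $k\ge1$ and $t+k\ge4$.*

| Targets | Order bound | Compatibility | Positive compatibility |
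|---|---|---|---|
| $1$ | any | polynomial time | polynomial time |
| $2$ | $1$ | decidable | decidable |
| $2$ | $\ge2$ | undecidable | open |
| $\ge3$ | $\ge1$ | undecidable | undecidable |

We close with two remarks.

- *Scope.* The undecidability results concern rules valid for all alphabets, like those used in Theorem 5 of [1]. Requiring faithfulness to a DAG on the listed variables would make the problem a finite search. We do not claim that `ICPC` itself generates our hard lists.
- *The remaining case.* We have not settled positive compatibility for two targets at order two or more. The reduction in Theorem 2 uses zero probabilities.

## A. Proofs

The *product* of several distributions replaces each variable by the tuple of its versions in independent samples from them. A CI statement holds in the product exactly when it holds in every factor, and products preserve positivity. Identities between conditional laws are meant almost surely.

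### A.1. Proof of Theorem 1

There are at most $2|\Sigma|$ vertices, and each round of Step 3 except the last adds an arc. So the running time is polynomial.

*Necessity.* Take a distribution satisfying $\Sigma$, strictly positive if Step 3 is used. Put $\pi_S=\mathrm P(T\mid S)$. We claim that every arc $S\to S'$ satisfies
$$\mathrm I(T;S)\le \mathrm I(T;S'),\quad\text{with equality only if }\pi_S=\pi_{S'}.\tag{A.1}$$
For Step 2 this follows from the chain rule.

If (A.1) holds for the arcs drawn so far, all members of a component have the same posterior. Under positivity, this is an identity on the whole product of the alphabets. A function that depends only on $S$, and also only on $S'$, then depends only on $S\cap S'$. So the common posterior is that of the core, and the new arcs satisfy (A.1).

Consequently, if $\boldsymbol Z$ and $\boldsymbol Z\cup\{X\}$ share a component, then $T\perp X\mid\boldsymbol Z$. The algorithm therefore accepts.

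*Sufficiency.* Number the components $\mathcal C_1,\dots,\mathcal C_m$ so that no arc decreases the index. The *carriers* of $\mathcal C_j$ are its members or, in the positive version, its core alone. Every $S\in\mathcal C_j$ contains a carrier of $\mathcal C_j$ and no carrier of a later component. An empty carrier can occur only for $j=1$.

Let $T=G_{m+1}$ be a fair bit. Obtain $G_j$ from $G_{j+1}$ by an independent flip with probability $1/4$. For each carrier of $\mathcal C_j$, give its variables one bit each, uniformly at random subject to their parity being $G_j$. Use fresh randomness each time. There is one exception: if $\mathcal C_1$ has an empty carrier, distribute nothing for it and make $G_1$ independent of everything else. Each variable is the tuple of bits it receives.

A set $S\in\mathcal C_j$ reveals $G_j$, some earlier $G_i$, and independent noise. In the exceptional case it reveals only noise. Either way, $\mathrm I(T;S)=\mathrm I(T;G_j)$, which increases strictly with $j$. So a listed CI statement holds exactly when its two sets share a component, and every accepted list is satisfied.

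In the positive version, each $G_j$ is shared at most once. Since the chain has full support, so does the distribution. □

### A.2. Proofs of Theorem 2 and Corollary 1

We need a standard form of the double Markov property; compare [14].

**Lemma 1.** *Suppose that any two of $T,U,W$ are independent given the third, and let $\mu$ be the law of $T$. Then the support of $\mu$ has a partition with these properties:*

1. *$\mathrm P(T\mid W)=\mu(\cdot\mid C)$, where $C$ is the cell containing $T$.*
2. *For each possible value $u$, the function $t\mapsto\mathrm P(u\mid t)$ is a positive multiple of the indicator of a cell.*

*Proof.* Put $t,t'$ in the same cell when $\mathrm P(U\mid t)=\mathrm P(U\mid t')$. Since $\mathrm P(U\mid T)=\mathrm P(U\mid T,W)=\mathrm P(U\mid W)$, the cell $C$ is a function of $W$. Likewise $\mathrm P(T\mid U)=\mathrm P(T\mid W)$, so every $\mathrm P(T\mid u)$ is supported in one cell. As $\mathrm P(u\mid t)$ is constant on cells, property 2 follows. Bayes' formula gives property 1. □

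**Construction.** Let the variables of $\Sigma$ be $X_1,\dots,X_n$. Write each underlying CI statement as $X_a\perp X_b\mid X_c$, where $c=a\cap b$, by adding the conditioning set to both sides. The *labels* are these sets $a,b,c$, the empty set, the singletons, and all sets obtained from them by repeatedly deleting the largest element.

Introduce targets $T,U$, a variable $W_a$ and a *key* $K_a$ for each label, and a variable $J_c$ for each label with $|c|\ge2$. The list $\Sigma'$ has four groups.

**(A)** Include $T\perp W_\emptyset$. Include $T\perp K_a\mid\boldsymbol K$ for every set $\boldsymbol K$ of at most two other keys. For all labels $a,b$, possibly equal, include
$$T\perp K_a\mid W_b,\qquad U\perp W_b\mid T,K_a.$$

**(B)** For each label $a$, include
$$T\perp U\mid W_a,K_a,\qquad T\perp W_a\mid U,K_a.$$

**(C)** For $|c|\ge2$, put $a=\{\max c\}$, $b=c\setminus a$ and $J=J_c$. Include
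$$T\perp W_b\mid J,\quad T\perp J\mid W_b,\quad T\perp K_a\mid J,\quad U\perp J\mid T,K_a,$$
$$T\perp K_a\mid U,J,\quad T\perp W_c\mid U,J,\quad T\perp U\mid J,W_c,\quad T\perp J\mid W_c.$$

**(D)** For each statement $(a,b,c)$ of $\Sigma$, include $U\perp W_c\mid W_b,K_a$. Also include
$$U\perp W_b\mid W_c,K_a,\tag{A.2}$$
negated if the statement is negated in $\Sigma$.

This list has polynomial size, two targets and order at most two.

**From $\Sigma$ to $\Sigma'$.** Let $X$ satisfy $\Sigma$, and code each $X_a$ in $\mathbb Z_N$. Take keys uniform on $\mathbb Z_N$, independent of each other and of $X$. Set
$$T=X,\qquad W_a=X_a,\qquad U=(X_a+K_a)_a,\qquad J_c=(K_a,W_b),$$
with $a,b$ as in (C) in the last formula.

Every verdict mentioning $U$ involves just one key $K_a$, and its conditioning set determines that key. Given $K_a$, the variable $U$ amounts to $X_a$ and independent noise. We may therefore replace $U$ by $X_a$ and discard the keys. Statement (A.2) becomes $X_a\perp X_b\mid X_c$. In every other verdict, one side becomes a function of the conditioning set. So $\Sigma'$ holds.

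**From $\Sigma'$ to $\Sigma$.** Take a distribution satisfying $\Sigma'$, and let $\mu$ be the law of $T$. Given any value of $K_a$, the law of $T$ is still $\mu$, and Lemma 1 applies to $T,U,W_a$. Denote the partition by $\mathcal P_a(K_a)$, and its cell containing $T$ by $C_a$. By (A),
$$\mathrm P(T\mid W_a)=\mu(\cdot\mid C_a),$$
and $C_\emptyset$ is the whole support.

The first three verdicts of (C) give $\mathrm P(T\mid J,K_a)=\mu(\cdot\mid C_b)$. The fourth, with Bayes' formula and property 2 of Lemma 1, gives
$$\mathrm P(T\mid U,J,K_a)=\mu(\cdot\mid C_a\cap C_b).$$
The last four verdicts identify this posterior with $\mathrm P(T\mid W_c)$. Hence $C_c=C_a\cap C_b$.

Fix a value $\kappa$ of the whole key vector having positive probability. Let $C_a^\kappa(t)$ be the cell of $\mathcal P_a(\kappa_a)$ containing $t$. By (A), $T$ is independent of any three keys. So an almost sure identity involving only $T$ and three keys holds at $(t,\kappa)$ for every $t$ in the support. By induction on $|a|$,
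$$C_a^\kappa(t)=\bigcap_{i\in a}C_{\{i\}}^\kappa(t).$$
Regard $X_i^\kappa=C_{\{i\}}^\kappa$ as a random variable under $\mu$. Then $X_a^\kappa$ generates $\mathcal P_a(\kappa_a)$.

Now consider (D). For $d\in\{b,c\}$, group (A) gives
$$\mathrm P(U\mid W_d,K_a)=\sum_{C\in\mathcal P_a(K_a)}\mu(C\mid C_d)\,\mathrm P(U\mid T\in C,K_a).$$
By the first verdict of (D), statement (A.2) says that these two mixtures agree. Their components have disjoint supports, so this means $\mu(C\mid C_b)=\mu(C\mid C_c)$ for all $C\in\mathcal P_a(K_a)$. Only three keys are involved. Therefore
$$\text{(A.2) holds}\iff X_a^\kappa\perp X_b^\kappa\mid X_c^\kappa\ \text{ for every }\kappa.$$
The product of the distributions of the $X^\kappa$ satisfies $\Sigma$. □

*Proof of Corollary 1.* Implication between CI statements on disjoint sets of finite-valued variables is undecidable [5, Theorem 3]. With upper bounds $r_i$ on the alphabet sizes, it is co-NEXPTIME-hard [9, Theorem 1]. Negate the conclusion and apply Theorem 2.

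In the bounded case, give $W_{\{i\}}$ the bound $r_i$. Give the other variables their sizes in the construction with $N=\prod_i r_i$; these have polynomially many digits. In the reverse direction, each cell of $\mathcal P_{\{i\}}(\kappa_{\{i\}})$ is the support of a posterior given $W_{\{i\}}$, so $X_i^\kappa$ has at most $r_i$ values. With one dependence statement, a single $\kappa$ satisfies $\Sigma$. □

### A.3. Proof of Theorem 3

**Step 1: the dependence verdict.** By taking products, it suffices to treat a list $\Sigma$ with exactly one dependence verdict. We may assume that its negation is absent.

Suppose it has order one. If no independence verdict involves the same three variables, then signs with density $1+xyz/2$ relative to the uniform law satisfy $\Sigma$, and we are done. Otherwise, write it as $A\not\perp B\mid Z$ with $A\perp Z\mid B$ in $\Sigma$.

Every distribution satisfying $\Sigma$ then has $E_{BA}\ne E_{BZ}E_{ZA}$. Indeed, equality would make $\mathrm E[f\mid B]$ and $\mathrm E[f\mid Z]$ orthogonal projections of each other for all $f\in L(A)$. This would give
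$$\mathrm E[f\mid B,Z]=\mathrm E[f\mid B]=\mathrm E[f\mid Z],$$
that is, $A\perp B\mid Z$.

Name the targets $T,U$ so that the dependence verdict reads $T\not\perp Y\mid Z$, with $Z$ possibly absent. If $Z$ is a non-target, then $A$ is a target, and we choose $T=A$. In all cases, a distribution satisfying $\Sigma$ has
$$E_{YT}\ne E_{YZ}E_{ZT},\tag{A.3}$$
where the right side is zero if $Z$ is absent.

**Step 2: vector models.** For a list on $n$ variables, assign vectors $\varphi_X,\psi_X\in\mathbb R^{2n}$ to each variable. Put
$$L_X=\operatorname{span}\{\varphi_X,\psi_X\},\qquad f=\varphi_T,\qquad g=\psi_U,\qquad \varphi_\emptyset=\psi_\emptyset=0.$$
Interpret $T\perp Y\mid Z$ as "$f-\varphi_Z$ is orthogonal to $L_Y$". Interpret the verdicts not testing $T$ in the same way, using $g$ and $\psi$. Call the assignment a *vector model* if:

- $L_T=\mathbb Rf$ and $L_U=\mathbb Rg$;
- $f-\varphi_X$ and $g-\psi_X$ are orthogonal to $L_X$ for each $X$;
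- all verdicts hold under this interpretation.

Call it *separated* if $L_X\cap L_{X'}=\{0\}$ for $X\ne X'$. The existence of either kind of model is a first-order sentence over the reals, hence decidable [15]. We show that vector models characterize compatibility, and separated ones characterize positive compatibility.

Given a distribution satisfying $\Sigma$, choose an eigenvector $f$ of $E_{TU}E_{UT}$ on which the two sides of (A.3) differ. This is possible because the eigenvectors span $L(T)$. Put
$$g=\mathrm E[f\mid U],\qquad \varphi_X=\mathrm E[f\mid X],\qquad\psi_X=\mathrm E[g\mid X].$$
These functions span at most $2n$ dimensions. Only the dependence verdict needs checking.

If $Z$ is absent or equals $U$, the nonzero function $\mathrm E[f-\varphi_Z\mid Y]$ lies in $L_Y$, so $f-\varphi_Z$ is not orthogonal to $L_Y$. Otherwise $T\perp Z\mid Y$ holds, and
$$\langle f-\varphi_Z,\varphi_Y\rangle=\|\varphi_Y-\varphi_Z\|^2>0.$$
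Under positivity, distinct variables have no nonconstant common function, so the model is separated.

**Step 3: from vectors to a distribution.** Given a vector model, choose a unit vector $d_a$ on each line spanned by a nonzero $\varphi_X$ or $\psi_X$. Let $B_X$ be the set of at most two indices arising from $X$. Put $\rho_{ab}=\langle d_a,d_b\rangle^N$ for a large odd $N$.

Define $\Phi(x,y,z)$ to be the remaining argument if two arguments are equal, and zero otherwise. This function is symmetric, and $\Phi(cx,cy,cz)=c\,\Phi(x,y,z)$. Give signs $\xi_a$ the following density, a Bahadur expansion [16]:
$$1+\sum_{a<b}\rho_{ab}\xi_a\xi_b+\sum_{a<b<c<e}\Phi(\rho_{ab}\rho_{ce},\rho_{ac}\rho_{be},\rho_{ae}\rho_{bc})\,\xi_a\xi_b\xi_c\xi_e .$$
It is positive for large $N$. Set $X=(\xi_a)_{a\in B_X}$.

Suppose that $a\in B$, $|B|\le4$, and $\rho_{\tau b}=\rho_{\tau a}\rho_{ab}$ for all $b\in B$. We claim that
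$$\mathrm E[\xi_\tau\mid \xi_b:b\in B]=\rho_{\tau a}\xi_a.\tag{A.4}$$
This is trivial if $\tau=a$. Otherwise $\tau\notin B$, and we test (A.4) against each squarefree monomial in the signs of $B$.

- For even degree, both sides vanish.
- For degree one, the identity is the hypothesis.
- For degree three without $\xi_a$, it is the homogeneity of $\Phi$.
- For $\xi_a\xi_b\xi_c$, two arguments of $\Phi$ equal $\rho_{\tau a}\rho_{ab}\rho_{ac}$. The moment is therefore $\rho_{\tau a}\rho_{bc}$, as required.

The same check gives conditional mean zero when $\rho_{\tau b}=0$ for all $b\in B$.

Consider a verdict on $T,Y$ given $Z$; the case of $U$ is identical. If $f=0$, then $T$ is constant and independence holds in both senses. Otherwise $T$ is one sign $\xi_\tau$. Let $a$ index the line of $\varphi_Z$, and read $\rho_{\tau a}$ as zero if $\varphi_Z=0$.

Taking $B=B_Z$ gives $\mathrm E[\xi_\tau\mid Z]=\rho_{\tau a}\xi_a$. If $f-\varphi_Z$ is orthogonal to $L_Y$, we may also take $B=B_Y\cup B_Z$, so $T\perp Y\mid Z$. If it is not, some $b\in B_Y$ has $\rho_{\tau b}\ne\rho_{\tau a}\rho_{ab}$, because $N$ is odd. Then $\xi_b$ is correlated with $\xi_\tau-\mathrm E[\xi_\tau\mid Z]$, so $T\not\perp Y\mid Z$.

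Thus $\Sigma$ holds. In a separated model the sets $B_X$ are disjoint, so the distribution is strictly positive. □

### A.4. Proof of Theorem 4

We first show that small matrices satisfying (5.1) can be realized.

**Lemma 2.** *For all $n,D$ there is $\delta\in(0,1)$ with the following property. Assign to the pairs of $n$ variables real $D\times D$ matrices $M_{XY}=M_{YX}^{\mathsf T}$ of operator norm at most $\delta$. Then there is a strictly positive distribution in which $X\perp Y$ exactly when $M_{XY}=0$, and $X\perp Y\mid Z$ whenever $M_{XY}=M_{XZ}M_{ZY}$.*

*Proof.* Let each variable range over $\{\pm1\}^D$. Relative to the uniform law, take the density
$$1+\sum_{\{X,Y\}}x^{\mathsf T}M_{XY}y+\sum x^{\mathsf T}M_{XZ}(zz^{\mathsf T}-I)M_{ZY}y.$$
The last sum runs over those $(\{X,Y\},Z)$ satisfying the product identity. For small $\delta$ the density is positive. Each nonconstant term averages to zero in each of its variables. So the pair marginals are $1+x^{\mathsf T}M_{XY}y$.

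Suppose three variables satisfy two product identities, say with middle variables $Z$ and $Y$. Then $M_{XY}=M_{XY}M_{YZ}M_{ZY}$, which forces $M_{XY}=M_{XZ}=0$. All their terms in the last sum then vanish. So in every case, an identity with middle variable $Z$ gives the marginal
$$(1+x^{\mathsf T}M_{XZ}z)(1+z^{\mathsf T}M_{ZY}y),$$
under which $X\perp Y\mid Z$. □

**Step 1: machines.** A configuration is a triple $(x,p,y)$, where $p$ is a state and $x,y$ are stacks over $\{1,2\}$. A rule $(u,p,v)\to(u',q,v')$ rewrites $(xu,p,yv)$ as $(xu',q,yv')$. Convert the Turing machine into finitely many rules such that:

- at most one rule applies to any configuration;
- no rule decreases the total stack length;
- the run starts at $(\emptyset,s,\emptyset)$;
- no rule leaves the accepting state $z$ or the rejecting state.

To do so, store the two halves of the tape in blocks of fixed length. The first rule writes bottom markers. Each later rule reads both top blocks, and either puts a blank above an exposed marker or performs a machine step.

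**Step 2: operator equations.** Let the targets be $T_1,T_2,T_3$, and abbreviate them by their indices in subscripts. For $i=1,2,3$, put
$$\alpha_i=(E_{12}E_{21})(E_{13}E_{31})^i\,E_{13}(E_{32}E_{23})E_{31}.$$
Define $\beta_i$ by exchanging the subscripts $1$ and $2$ of the operators $E$. For a word $u$, let $\alpha_u,\beta_u$ be the corresponding products.

A *head of type $(A,B)$*, with $A\ne B$, is an unknown operator $L(T_B)\to L(T_A)$. Introduce a head $H_q$ of type $(1,2)$ for each state. Impose
$$H_z=0,\qquad H_s=\alpha_3E_{12},\qquad \alpha_uH_p\beta_v^*=\alpha_{u'}H_q\beta_{v'}^*\quad\text{for each rule}.\tag{A.5}$$

We break these into the equations $H_z=0$ and $h_0=E_{12}$, together with *elementary equations*
$$h=E_{AC}h'\qquad\text{or}\qquad h=h'E_{CB},$$
where $h$ has type $(A,B)$ and $\{A,B,C\}=\{1,2,3\}$. Name each partial product by a new head, multiplying first on the left and then on the right. Identify the final heads of the two sides of each equation.

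The left factors $E_{13}$ and $E_{31}$ are already elementary. The other left factors have the form $h'=E_{A2}E_{2A}h$, with $h$ of type $(A,2)$. Writing $\{A,B\}=\{1,3\}$, replace this equation by
$$h=h_1E_{B2},\qquad h_2=E_{2A}h_1,\qquad h_3=E_{A2}h_2,\qquad h'=h_3E_{B2}.\tag{A.6}$$
These equations are elementary and imply the original one. Conversely, a solution of the original extends to them whenever $h=h_1E_{B2}$ is solvable. Treat right factors symmetrically, by taking adjoints and exchanging $1$ and $2$.

**Step 3: verdicts.** For each head $h$ of type $(A,B)$, introduce a variable $Y_h$ and interpret $h$ as $E_{AY_h}E_{Y_hB}$. Include $T_1\perp Y_{H_z}$ and $T_1\perp T_2\mid Y_{h_0}$.

For each elementary equation, introduce a new variable $Z$. For each of its two heads, say $h$ of type $(A,B)$, include
$$T_A\perp Y_h\mid Z,\qquad T_B\perp Z\mid Y_h.$$
By (5.1), these give $h=E_{AZ}E_{ZY_h}E_{Y_hB}=E_{AZ}E_{ZB}$. Include also $T_A\perp Z\mid T_C$ if the equation is $h=E_{AC}h'$, and $T_B\perp Z\mid T_C$ if it is $h=h'E_{CB}$. These verdicts enforce the elementary equation, and hence together they enforce (A.5).

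Finally, write $\alpha_3E_{12}=E_{A_0A_1}\cdots E_{A_{m-1}A_m}$. With new variables $R_1,\dots,R_m$, include
$$T_{A_{j-1}}\perp R_j\mid T_{A_j}\ \ (j\le m),\qquad T_{A_j}\perp R_j\mid R_{j+1}\ \ (j<m),\qquad T_1\not\perp R_1.$$
These independencies give
$$E_{1R_1}=H_s\,E_{A_mR_m}E_{R_mR_{m-1}}\cdots E_{R_2R_1}.\tag{A.7}$$

**Step 4: acceptance.** By (A.5), the operator $\alpha_xH_p\beta_y^*$ is constant along the run. If the run reaches $z$, then $H_s=0$. Now (A.7) contradicts $T_1\not\perp R_1$.

**Step 5: matrices for a rejecting run.** Suppose the run ends in a rejecting configuration of total length $N$. Let $\mathcal C$ consist of all configurations whose runs end there. It has the following properties.

- All its members have length at most $N$, and none has state $z$.
- By determinism, the two ends of a rewriting step are both in $\mathcal C$ or both outside it.
- Its only member with state $s$ is $(\emptyset,s,\emptyset)$. The run from $(x,s,y)$ is the original run with $x,y$ underneath, and so ends elsewhere unless both are empty.

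Let $\mathbb R^d$ have a basis $e_x$ indexed by the words of length at most $N$. For $\eta\in[0,1]$, put
$$S_i=\sum_{|x|<N}e_xe_{xi}^{\mathsf T}\quad(i=1,2),\qquad S_3=\eta\,e_\emptyset e_\emptyset^{\mathsf T}.$$
Let $\Delta=\operatorname{diag}(1,2,3,4)\otimes I_d$ and $V_0=\frac12(1,1,1,1)^{\mathsf T}\otimes I_d$. Since the Vandermonde matrix is invertible, there is a unique $4d\times d$ matrix $P$ with
$$V_0^{\mathsf T}P=I,\qquad V_0^{\mathsf T}\Delta^iP=S_i\quad(i=1,2,3).$$
The matrix $G=PP^{\mathsf T}+I-V_0V_0^{\mathsf T}$ is positive definite and satisfies $GV_0=P$. In dimension $D=8d$, define
$$F=\begin{pmatrix}\Delta^{1/2}&0\\0&(\Delta^{-1/2}G\Delta^{-1/2})^{1/2}\end{pmatrix},\quad \Pi=\begin{pmatrix}0&I\\I&0\end{pmatrix},\quad V=\begin{pmatrix}V_0\\0\end{pmatrix},\quad Q=VV^{\mathsf T}.$$
Take $E_{12}=\varepsilon Q$, $E_{13}=\varepsilon F$ and $E_{23}=\varepsilon F\Pi$. With $\lambda_i=\varepsilon^{2i+6}$, we have
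$$\alpha_i=\beta_i=\lambda_iQF^{2i}(F\Pi F)^2.$$
The matrix $(F\Pi F)^2$ is block diagonal with first block $G$. Hence $\alpha_iV=\beta_iV=\lambda_iVS_i$.

Extend $\lambda$ multiplicatively to words, and set
$$H_q=\eta\varepsilon\lambda_3\sum_{(x,q,y)\in\mathcal C}\lambda_x^{-1}\lambda_y^{-1}\,Ve_xe_y^{\mathsf T}V^{\mathsf T}.$$
Then $\alpha_uH_p\beta_v^{\mathsf T}$ is the same sum taken over those $(x,y)$ with $(xu,p,yv)\in\mathcal C$. The three properties of $\mathcal C$ now give (A.5), with $H_s\ne0$ for $\eta>0$.

The auxiliary equations (A.6) and their mirror images are solvable. Indeed, $E_{13}$ and $E_{23}$ are invertible. For $E_{12}$, every partial product satisfies $h=hQ$ during left multiplication and $h=Qh$ during right multiplication, so we may take $h_1=h/\varepsilon$.

Let $\delta$ be given by Lemma 2. The matrices $F^{\pm1}$ are bounded uniformly for $\eta\in[0,1]$, by continuity. So the $E_{AB}$ and all heads used to express $H_s=\alpha_3E_{12}$ are $O(\varepsilon)$, uniformly in $\eta$. For fixed $\varepsilon$, all remaining heads are $O(\eta)$. Choose $\varepsilon>0$, and then $\eta>0$, so that all these norms are at most $\delta^3$.

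**Step 6: the distribution.** Put $M_{AB}=E_{AB}$. For a head of type $(A,B)$, put $M_{AY_h}=h/\delta$ and $M_{Y_hB}=\delta I$.

For an equation $h=E_{AC}h'$, put
$$M_{ZB}=\delta^2I,\quad M_{AZ}=h/\delta^2,\quad M_{CZ}=h'/\delta^2,\quad M_{ZY_h}=M_{ZY_{h'}}=\delta I.$$
For an equation $h=h'E_{CB}$, put
$$M_{AZ}=\delta I,\quad M_{ZB}=h/\delta,\quad M_{ZC}=h'/\delta,\quad M_{ZY_h}=h/\delta^2,\quad M_{ZY_{h'}}=h'/\delta^2.$$
Put $M_{A_mR_m}=M_{R_{j+1}R_j}=\delta I$. Define the other matrices occurring in the verdicts on the $R_j$ by their product identities, in decreasing order of $j$. Assign zero to all unused pairs.

All norms are at most $\delta$, and substitution verifies the identity required by each independence verdict. Moreover, $M_{1R_1}=\delta^mH_s\ne0$. Lemma 2 gives a strictly positive distribution satisfying the list.

No algorithm separates accepting Turing machines from rejecting ones, so both decision problems are undecidable. □

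## References

1. J. Rong, X. Liu, Local discovery in Bayesian networks by information-connecting, *AIMS Math.*, **9** (2024), 22743–22793.
2. F. Bromberg, D. Margaritis, Improving the reliability of causal discovery from small data sets using argumentation, *J. Mach. Learn. Res.*, **10** (2009), 301–340.
3. M. Studený, Conditional independence relations have no finite complete characterization, *In: Transactions of the 11th Prague Conference*, Vol. B, 1992, 377–396.
4. D. Geiger, J. Pearl, Logical and algorithmic properties of conditional independence and graphical models, *Ann. Stat.*, **21** (1993), 2001–2021.
5. C. T. Li, Undecidability of network coding, conditional information inequalities, and conditional independence implication, *IEEE Trans. Inf. Theory*, **69** (2023). Theorem numbering follows arXiv:2205.11461.
6. L. Kühne, G. Yashfe, On entropic and almost multilinear representability of matroids, arXiv:2206.03465.
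7. C. T. Li, A pair of Bayesian network structures has undecidable conditional independencies, arXiv:2405.07107.
8. M. Niepert, Logical inference algorithms and matrix representations for probabilistic conditional independence, *In: Proceedings of UAI*, 2009.
9. M. Makowski, On the complexity of the conditional independence implication problem with bounded cardinalities, *In: Proceedings of MFCS*, 2024. Full version: arXiv:2408.02550.
10. Y. Sagiv, S. F. Walecka, Subset dependencies and a completeness result for a subclass of embedded multivalued dependencies, *J. ACM*, **29** (1982), 103–117.
11. M. Ito, A. Saito, T. Nishizeki, Secret sharing scheme realizing general access structure, *In: Proceedings of IEEE Globecom*, 1987, 99–102.
12. E. L. Post, Recursive unsolvability of a problem of Thue, *J. Symb. Logic*, **12** (1947), 1–11.
13. Y. Gurevich, H. R. Lewis, The inference problem for template dependencies, *Inf. Control*, **55** (1982), 69–79.
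14. K. Makarychev, Y. Makarychev, A. Romashchenko, N. Vereshchagin, A new class of non-Shannon-type inequalities for entropies, *Commun. Inf. Syst.*, **2** (2002), 147–166.
15. A. Tarski, *A decision method for elementary algebra and geometry*, University of California Press, 1951.
16. R. R. Bahadur, A representation of the joint distribution of responses to $n$ dichotomous items, *In: Studies in Item Analysis and Prediction*, Stanford University Press, 1961, 158–168.
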